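# BEYOND FOUR POSITIONS: THE SIZE OF HIDDEN PATH COUPLING IN MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model can generate different distributions under two reveal schedules with the same training objective. Recent work showed that this is possible exactly when some four-path tail switch changes the output, but determined the largest gap from switch responses only for sequences of four positions. We prove a quantitative version for every length $d$ and every order $k$ of schedule matching. Among schedules that agree on the joint frequencies of any $k$ prediction steps, the largest total variation gap is within a factor $2^k\binom{d-k-2}{k}$ of the largest response of a switch with $k$ meeting points. The exponent is optimal: the best factor is $\Theta(d)$ for $k=1$ and $d^{k-o(1)}$ for each fixed $k$, even for strictly positive binary predictors. If exchanging two consecutive reveals changes their joint law by at most $\eta$, the gap is at most $\binom{d}{2k+2}\eta^{k+1}$, with no reference distribution required. For predictors within relative error $\alpha$ of a compatible family, we improve the known bound from $O_k((d\alpha)^{k+1})$ to $O_k((\sqrt d\,\alpha)^{k+1})$. Both rates are optimal.

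## 1 INTRODUCTION

A masked diffusion model learns to predict one hidden token from a set of visible tokens. A reveal schedule chains these predictions into a sample. The usual objectives record only the frequency of each prediction problem, so they cannot separate schedules that use the same problems in different combinations. Anonymous (2026), cited below as HPC, calls the unrecorded information *hidden path coupling*. Its central result, Theorem 4, says that hidden coupling can affect a model's output exactly when some *tail switch* does. A tail switch takes two prefixes that reveal the same set and exchanges their continuations.

This criterion separates zero from nonzero. A trained model will rarely have a response of exactly zero, and the number of hidden directions grows factorially with the length. If every switch has a small response, how far apart can two matched schedules be?

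HPC answers this for four positions and single-step frequencies, where the hidden space has six directions with disjoint supports. We answer it for all lengths and all orders of matching. Let $\mathrm{Gap}_k$ be the largest output distance between schedules that agree on the joint frequencies of any $k$ steps. Let $R_k$ be the largest response of a switch with $k$ meeting points. For every predictor on $d\ge 2k+2$ positions,

$$R_k\ \le\ \mathrm{Gap}_k\ \le\ 2^k\binom{d-k-2}{k}R_k ,$$

and no smaller power of $d$ is possible.

**Contributions.**

(i) **We bound the gap by switch responses at every length and order.** Theorem 5 contains the criterion of HPC Theorem 4 and the exact formula of HPC Corollary 5 as special cases.

(ii) **We prove that the exponent of the length is optimal.** Theorem 7 constructs predictors whose gap exceeds every switch response by a factor $d^{k-o(1)}$.

(iii) **We obtain the optimal rates near compatibility.** Theorem 8 controls the gap through two-step inconsistencies alone. Theorem 9 replaces $d$ by $\sqrt d$ in the envelope accompanying HPC Theorem 9, under a weaker hypothesis.

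(iv) **We give a likelihood-based upper certificate at every length.** It applies to any given pair of matched schedules. The likelihood-based upper certificate of HPC covers all pairs but requires $d=4$.

## 2 Background and Motivation

Any-order and absorbing diffusion objectives are sums of one-step losses (Hoogeboom et al., 2022; Shih et al., 2022; Ou et al., 2025). HPC introduced the gap between schedules that such objectives cannot distinguish, along with the tail-switch factorization and the hierarchy of path moments used here. For general $d$, its upper bounds use an outside distribution: either the data law, through the excess log loss, or a compatible anchor uniformly close to the model. Neither bound relates the gap to the switch responses that its experiments measure.

The exact linear relations among paths are well understood. Prefix–suffix exchanges appear in the algebraic study of ranking models (Sturmfels & Welker, 2012). Çela et al. (2023) proved that a path cost on an acyclic digraph is edge-additive exactly when every such exchange preserves it. At higher order, Maltsev (1971) showed that the identities of upper triangular $(k+1)\times(k+1)$ matrices are generated by a product of $k+1$ commutators. When orders are read as noncommutative monomials, his theorem says that the switches defined below span the hidden space. We do not claim this spanning statement as new. Our subject is the size of the coefficients, and whether actual predictors can force them to be large.

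Several of our tools also have precedents. Kim (2026) decomposes the log-likelihood ratio of two orders into adjacent swaps. Our iterated expansion is in the spirit of the free differential calculus of Fox (1953). Our lower bound adapts polynomial secret sharing (Shamir, 1979), whose connection with matched marginals is developed by Bogdanov et al. (2016). Bounding a truncated product by its total variance is familiar from bounded independence (Gopalan & Yehudayoff, 2014; Gopalan et al., 2015).

Three questions remain: how cheaply a hidden direction decomposes into switches, whether this cost is visible in generation, and what it implies for nearly consistent predictors. We start with the decomposition.

## 3 What Matched Path Moments Leave Free

**Definition 1 (Schedules and path moments).** Fix a finite alphabet with at least two symbols. A *predictor* $q$ specifies a law $q_i(\cdot\mid x_S)$ for each $S\subseteq[d]$, $i\notin S$ and context $x_S$. An order $\pi$ generates

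$$Q_\pi(x)=\prod_{t=1}^d q_{\pi_t}(x_{\pi_t}\mid x_{\pi_{<t}}).$$

For a real combination of orders $\mu=\sum_\pi\mu_\pi\pi$, put $Q_\mu=\sum_\pi\mu_\pi Q_\pi$. A *schedule* is a probability law on orders.

At step $t$, the order $\pi$ uses the *edge* $(\{\pi_1,\dots,\pi_{t-1}\},\pi_t)$. Let $E(\pi)$ be its set of edges, and define

$$H_A(\mu)=\sum_{\pi:\,A\subseteq E(\pi)}\mu_\pi,\qquad \Phi_k\mu=(H_A(\mu))_{|A|\le k}.$$

Schedules $\rho,\sigma$ are *$k$-matched* if $\Phi_k\rho=\Phi_k\sigma$. The gap is

$$\mathrm{Gap}_k(q)=\max\{\mathrm{TV}(Q_\rho,Q_\sigma):\rho,\sigma\text{ are $k$-matched}\}.$$

This is the setting of HPC, whose susceptibility $\mathrm{Gap}_T$ is $\mathrm{Gap}_1$. We assume $k\ge1$ and $d\ge2k+2$ throughout. For smaller $d$, $k$-matched schedules coincide (HPC Theorem 22).

We treat orders of subsets as words and extend concatenation bilinearly.

**Definition 2 (Switches).** Partition $[d]$ into blocks $B_0,\dots,B_k$, and choose two orders $a_j,a_j'$ of each $B_j$, called its *routes*. The associated *$k$-switch* is

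$$c=(a_0-a_0')(a_1-a_1')\cdots(a_k-a_k').$$

It is *elementary* if each $a_j'$ differs from $a_j$ by one adjacent transposition. Write $S_j=B_0\cup\dots\cup B_{j-1}$.

A $1$-switch is a tail switch. Any $k$ edges constrain the routes of at most $k$ blocks, and changing the route of a remaining block reverses the sign. Hence $\Phi_kc=0$. If $c\ne0$, the uniform laws on its $2^k$ positive and $2^k$ negative orders are therefore $k$-matched. Their difference is $2^{-k}c$.

For a word $v$, let $\bar v$ be the average of all orders of its letters. If $v=v^-i$ has last letter $i$, set

$$D(v)=\overline{v^-}\,i-\bar v .$$

This compares revealing $i$ last with revealing it at a random time. It depends only on the set of letters and on $i$.

**Lemma 3 (Path expansion).** For an order $\pi$, the two sums

$$\mathrm{Rem}(\pi)=\sum_{\pi=v_0\cdots v_{k-1}w}D(v_0)\cdots D(v_{k-1})(w-\bar w)=\sum_{\pi=v_0\cdots v_kw}D(v_0)\cdots D(v_k)\,w \tag{1}$$

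are equal. They range over factorizations in which every $v_j$ is nonempty and $w$ may be empty. If $\Phi_k\mu=0$, then

$$\mu=\sum_\pi\mu_\pi\,\mathrm{Rem}(\pi). \tag{2}$$

The difference $\pi-\mathrm{Rem}(\pi)$ is a sum of terms that each depend on at most $k$ edges. These terms cancel under $k$-matching (Appendix A).

## 4 How Switches Control the Gap

For a word $v$ disjoint from $S$, let $K_v^S(x)$ be the conditional probability of generating the values of $x$ along $v$, starting from $x_S$. Define the *response* of a $k$-switch by

$$r_q(c)=2^{-k-1}\|Q_c\|_1 .$$

This is the output distance between its two schedules. Let $R_k(q)$ be the largest response of a $k$-switch, and $R_k^{\rm el}(q)$ the largest response of an elementary one.

The factorization and likelihood estimator of HPC extend directly to several blocks.

**Lemma 4 (Product response).** Put $K_j=K^{S_j}_{a_j}$ and $K_j'=K^{S_j}_{a_j'}$. Then $Q_c=\prod_{j=0}^k(K_j-K_j')$. If $X$ is generated by choosing each route with an independent fair coin, then

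$$r_q(c)=\mathbb E\,W_c(X),\qquad W_c=\prod_{j=0}^k\frac{|K_j-K_j'|}{K_j+K_j'}\in[0,1],\qquad 0/0:=0. \tag{3}$$

Our main theorem passes from these individual responses to all matched schedules.

**Theorem 5 (Quantitative switch theorem).** Define

$$C_{d,k}=\sum_{\substack{n_0+\dots+n_k=d\\ n_0,\dots,n_k\ge2}}\ \prod_{j=0}^{k-1}2\Big(1-\frac1{n_j}\Big)\ \le\ 2^k\binom{d-k-2}{k}.$$

For every predictor $q$ and all $k$-matched $\rho,\sigma$,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le \mathrm{TV}(\rho,\sigma)\,\min\Big\{C_{d,k}R_k(q),\ \binom d{2k+2}R^{\rm el}_k(q)\Big\}. \tag{4}$$

In particular,

$$R_k(q)\le\mathrm{Gap}_k(q)\le C_{d,k}R_k(q). \tag{5}$$

The two forms of Equation (1) give the two bounds. In each, the coefficients are charged to the original mass $|\rho(\pi)-\sigma(\pi)|$, so the dimension of the hidden space never enters (Appendix B). For ordinary frequency matching, the theorem gives

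$$R_1(q)\le\mathrm{Gap}_T(q)\le2(d-3)R_1(q).$$

**Corollary 6 (Exact value and local criterion).**

(a) If $d=2k+2$, then $\mathrm{Gap}_k(q)=R_k(q)$.

(b) Let $q$ be strictly positive. Then $\mathrm{Gap}_k(q)>0$ if and only if there are an assignment $x$ and an order containing $k+1$ disjoint pairs of consecutive steps, each satisfying $K^S_{ii'}(x)\ne K^S_{i'i}(x)$. Here the pair reveals $i,i'$, and $S$ is the set revealed before it.

The case $k=1$ of (a) is HPC Corollary 5. Part (b) shows that adjacent swaps suffice in the criterion of HPC Theorem 4, and extends it to every $k$. We next ask whether the growth of $C_{d,k}$ can be avoided.

## 5 Why the Dependence on Length Is Necessary

Fix the alphabet. Let $\Lambda_{d,k}$ be the least constant such that $\mathrm{Gap}_k(q)\le\Lambda_{d,k}R_k(q)$ for every strictly positive predictor on $d$ positions.

**Theorem 7 (Optimal exponent).** For every $d\ge4$,

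$$d/6\le\Lambda_{d,1}\le2(d-3).$$

For each $k\ge1$ there is a constant $A_k$ such that, for all sufficiently large $d$,

$$d^k\exp\big(-A_k\sqrt{\log d}\,\big)\le\Lambda_{d,k}\le\frac{2^k}{k!}\,d^k. \tag{6}$$

The predictor behind Equation (6) samples a reference order and reports at which of $m=d^{1-o(1)}$ checkpoints the actual order meets it. We construct two $k$-matched schedules with different meeting patterns. One can meet the reference at exactly $k$ checkpoints, in $\binom mk$ ways. The other never does.

The difficulty is to make every switch weak, including switches whose routes lie outside both schedules. For this, each reference order encodes a polynomial, and its revealed sets hold shares of that polynomial at several time scales. A route cannot change a stored share, because revealed positions stay revealed. Shares from $k+1$ disjoint time intervals determine the polynomial. Consequently a switch can meet only $d^{o(1)}$ references in all of its blocks (Appendix C).

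## 6 Bounding and Certifying the Gap

### 6.1 Control by adjacent swaps

The *swap defect* of a predictor is

$$\eta(q)=\max_{S,\,x_S,\,i,\,i'}\mathrm{TV}\big(K^S_{ii'},K^S_{i'i}\big),$$

where both laws are laws of $(x_i,x_{i'})$ given $x_S$.

**Theorem 8 (Anchor-free envelope).** Every predictor satisfies

$$\mathrm{Gap}_k(q)\le\binom d{2k+2}\eta(q)^{k+1}. \tag{7}$$

For $0<\eta<1$ and $y=\eta d^2/(k+1)^2$,

$$\Big(\frac{\min\{y,1\}}{10}\Big)^{k+1}\le\sup_{q:\,\eta(q)\le\eta}\mathrm{Gap}_k(q)\le(2y)^{k+1}. \tag{8}$$

Thus $k+1\ge2d\sqrt\eta$ guarantees a gap of at most $2^{-k-1}$. A perturbation of size $t$ of a compatible family has $\eta=O(|t|)$, so Equation (7) implies the $O(|t|^{k+1})$ estimate of HPC Theorem 9. It also covers predictors with large relative errors on rare tokens. The example in Appendix D.1 has arbitrarily small $\eta$, yet is not within relative error less than one of any full-support anchor.

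### 6.2 The optimal rate near an anchor

Let $P$ have full support, and write $q_i(x_i\mid x_S)=P(x_i\mid x_S)(1+u_{S,i}(x))$. Assuming $|u_{S,i}|\le\alpha$, HPC Equations (14) and (35) bound the output distance by $\mathrm{TV}(\rho,\sigma)\sum_{j>k}\binom dj\alpha^j$.

**Theorem 9 (Square-root envelope).** Suppose only that $\mathbb E_P[u_{S,i}^2\mid X_S]\le\alpha^2$ for all edges and contexts. For $k$-matched $\rho,\sigma$,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\mathrm{TV}(\rho,\sigma)\Big(\sum_{j>k}\binom dj\alpha^{2j}\Big)^{1/2}. \tag{9}$$

With $y=\alpha^2d/(k+1)$, it follows that $\mathrm{Gap}_k(q)\le(ey)^{(k+1)/2}$. Conversely, for every $0<\alpha<1$ there is a binary predictor with $|u_{S,i}|\le\alpha$ around the uniform anchor and

$$\mathrm{Gap}_k(q)\ge\big(\min\{y,1\}/24\big)^{(k+1)/2}.$$

Equation (9) is never larger than the earlier bound. The gain comes from the fact that the errors along one order are martingale differences under $P$ (Appendix D.2). For fixed $k$, the tolerable relative error rises from order $1/d$ to order $1/\sqrt d$.

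### 6.3 An upper certificate from likelihoods

Given $k$-matched $\rho,\sigma$, draw a random switch as follows.

1. Draw $\pi$ from $(\rho+\sigma)/2$. Split it as $v_0\cdots v_k$, uniformly among the splits with all lengths at least two. The letters of $v_j$ form $B_j$.
2. For $j<k$, obtain $a_j$ by uniformly shuffling all but the last letter of $v_j$. Set $a_k=v_k$.
3. Let each $a_j'$ be a uniform order of $B_j$. All shuffles are independent.

Then draw one reward $W_c(X)$ as in Lemma 4. Scoring $X$ under the two orders $a_0\cdots a_k$ and $a_0'\cdots a_k'$ supplies every factor of the reward.

**Proposition 10 (Sampled certificate).** Let $\widehat W$ be the mean of $N$ independent repetitions, and put $\varepsilon=\sqrt{\log(2/\delta)/(2N)}$. With probability at least $1-\delta$,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le2^{k+1}\binom{d-k-2}{k}(\widehat W+\varepsilon)\qquad\text{and}\qquad\mathrm{Gap}_k(q)\ge\widehat W-\varepsilon .$$

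The certificate needs neither the data law nor a search over switches (Appendix D.3). Its upper bound concerns the given pair. For fixed $k$, it is informative when $\widehat W+\varepsilon$ is small compared with $d^{-k}$.

## 7 Conclusion

Switch responses determine the gap between $k$-matched schedules up to a factor $O_k(d^k)$, and this exponent cannot be lowered. Near compatibility, the worst-case gap is governed by $d^2\eta/k^2$ for swap defects and by $d\alpha^2/k$ for relative errors.

For $k\ge2$, our bounds on $\Lambda_{d,k}$ still differ by a factor $\exp(O_k(\sqrt{\log d}))$. The lower bounds use constructed predictors. We report no experiments, and do not know how close trained models come to these extremes.

## A The path expansion

We prove Lemma 3. For a word $w$ of length $n$, put $T_t=\overline{w_{\le t}}\,w_{>t}$. Then $T_0=w$, $T_n=\bar w$, and $T_{t-1}-T_t=D(w_{\le t})\,w_{>t}$. Summing over $t$ gives

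$$w=\bar w+\sum_{\substack{w=vw'\\ v\text{ nonempty}}}D(v)\,w'. \tag{10}$$

This also holds for the empty word. Substituting it for $w-\bar w$ proves the equality in Equation (1).

Apply Equation (10) to $\pi$, then to each trailing word $w'$, and continue for $k+1$ rounds. The result is

$$\pi=\sum_{j=0}^k\ \sum_{\pi=v_0\cdots v_{j-1}w}D(v_0)\cdots D(v_{j-1})\,\bar w+\mathrm{Rem}(\pi). \tag{11}$$

Factorizations $\pi=v_0\cdots v_{j-1}w$ correspond bijectively to $j$-element sets $A\subseteq E(\pi)$: take the edge at the last step of each $v_i$. The set $A$ determines the letter set and last letter of each $v_i$, as well as the letter set of $w$. The corresponding summand in Equation (11) therefore depends only on $A$. Call it $F_A$.

Multiplying Equation (11) by $\mu_\pi$ and summing gives

$$\mu=\sum_{|A|\le k}H_A(\mu)F_A+\sum_\pi\mu_\pi\mathrm{Rem}(\pi),$$

where $A$ ranges over edge sets contained in some order. The first sum vanishes when $\Phi_k\mu=0$. ∎

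## B From switches to matched schedules

### B.1 Proof of the product response

The predictor does not see the order in which its context was revealed. Hence $K^S_{vw}=K^S_vK^{S\cup B}_w$, where $B$ is the letter set of $v$. Expanding $c$ gives $Q_c=\prod_j(K_j-K_j')$.

For the same reason, $X$ has law $2^{-k-1}\prod_j(K_j+K_j')$. Multiplying this law by $W_c$ gives $2^{-k-1}|Q_c|$. Summing over assignments proves Equation (3). ∎

### B.2 The cost of one factor

Let $v=v^-i$ have length $n$, and let $\tau$ be a uniform order of the letters of $v^-$. Let $\tau^{(s)}$ be $\tau$ with $i$ inserted in place $s$. Inserting at a uniform place gives a uniform order, so

$$D(v)=\mathbb E_\tau\sum_{s=1}^{n-1}\frac1n\big(\tau^{(n)}-\tau^{(s)}\big)=\mathbb E_\tau\sum_{s=1}^{n-1}\frac sn\big(\tau^{(s+1)}-\tau^{(s)}\big). \tag{12}$$

The first expression is a nonnegative combination of differences of orders, with total weight $1-1/n$. The second uses only adjacent transpositions and has total weight $(n-1)/2$.

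### B.3 Proof of the quantitative switch theorem

Put $\mu=\rho-\sigma$.

**General switches.** Group the first form of Equation (1) by the $k$-edge set $A$ of Appendix A. This set determines the product $D_A=D(v_0)\cdots D(v_{k-1})$. It also determines the lengths $n_j=|v_j|$ for $j<k$ and $n_k=|w|$.

The terms containing $\bar w$ have total coefficient $H_A(\mu)=0$. Equation (2) therefore becomes

$$\mu=\sum_{|A|=k}D_A\,g_A,\qquad g_A=\sum_{\pi:\,A\subseteq E(\pi)}\mu_\pi\,w_A(\pi),$$

where $w_A(\pi)$ is the part of $\pi$ after the last edge of $A$.

The coefficients of $g_A$ sum to $H_A(\mu)=0$. Coupling its positive and negative parts writes it as a nonnegative combination of differences of orders, with total weight

$$\tfrac12\|g_A\|_1\le\tfrac12\sum_{\pi:\,A\subseteq E(\pi)}|\mu_\pi|.$$

If $n_k\le1$, there is only one possible suffix, so $g_A=0$. If $n_j=1$ for some $j<k$, then $D_A=0$. We may thus assume that all $n_j\ge2$.

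By the first expression in Equation (12), $D_Ag_A$ is a nonnegative combination of $k$-switches. Each has output norm at most $2^{k+1}R_k(q)$, so

$$\|Q_{D_Ag_A}\|_1\le2^kR_k(q)\prod_{j<k}\Big(1-\frac1{n_j}\Big)\sum_{\pi:\,A\subseteq E(\pi)}|\mu_\pi|.$$

Each order contains exactly one set $A$ with a given length vector $(n_0,\dots,n_k)$. Summing over $A$ gives

$$\|Q_\mu\|_1\le C_{d,k}R_k(q)\|\mu\|_1.$$

There are $\binom{d-k-2}{k}$ length vectors with all entries at least two, which proves the stated bound on $C_{d,k}$.

**Elementary switches.** Use the second form of Equation (1), now with $n_j=|v_j|$ for all $j\le k$. Absorb $w$ into the last block. By the second expression in Equation (12), each summand is a nonnegative combination of elementary switches with total weight $\prod_{j=0}^k\frac{n_j-1}{2}$. Hence

$$\|Q_{\mathrm{Rem}(\pi)}\|_1\le R^{\rm el}_k(q)\sum_{\substack{n_0+\dots+n_k\le d\\ n_j\ge1}}\ \prod_{j=0}^k(n_j-1)=R^{\rm el}_k(q)\binom d{2k+2}.$$

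To see the equality, mark the last step of each $v_j$ and one of its other $n_j-1$ steps. Every set of $2k+2$ steps arises exactly once, since its second, fourth, and later even-numbered elements determine the cuts.

Equation (2) now gives $\|Q_\mu\|_1\le\binom d{2k+2}R_k^{\rm el}(q)\|\mu\|_1$. Halving the two norm bounds proves Equation (4). The lower bound in Equation (5) holds because the two schedules of a switch are $k$-matched. ∎

### B.4 Proof of the exact value and local criterion

If $d=2k+2$, the only length vector is $(2,\dots,2)$. Then $C_{d,k}=1$, which proves (a).

Theorem 5 and the inequality $R_k^{\rm el}\le R_k$ show that $\mathrm{Gap}_k(q)>0$ exactly when some elementary switch has $Q_c\ne0$. An elementary switch specifies an order with $k+1$ disjoint pairs of consecutive steps. Conversely, such an order gives an elementary switch when cut after each of its first $k$ pairs.

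In Lemma 4, each factor $K_j-K_j'$ then equals $K^S_{ii'}-K^S_{i'i}$ times the conditionals shared by the two routes. Those conditionals are positive. So $Q_c(x)\neq0$ exactly when all $k+1$ differences are nonzero at $x$, which proves (b). ∎

## C Predictors with uniformly weak switches

The upper bounds in Theorem 7 follow from Theorem 5. We prove the lower bounds.

Both $\mathrm{Gap}_k$ and $R_k$ are continuous in $q$, being maxima of jointly continuous functions over fixed compact sets. The inequality defining $\Lambda_{d,k}$ therefore extends to predictors with zero probabilities, and we may use such predictors. Our constructions emit only the symbols $0$ and $1$. Any other symbol in a context is read as $0$.

### C.1 A linear separation for tail switches

Let $b\ge0$ be the largest integer with $b+2(2^b+1)\le d$. Maximality gives $d\le b+2+2^{b+2}\le6\cdot2^b$.

Reserve $b$ *selector* positions and $2^b+1$ pairs of positions. Distinguish one position $f_j$ in pair $j$. Let $V_j$ consist of the selector and the first $j-1$ pairs.

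Selector positions emit fair bits in every context, and together encode a number $w\in\{1,\dots,2^b\}$. Position $f_j$ emits $1$ exactly when the revealed set is $V_j$ and $j\in\{w,w+1\}$. All other predictions are $0$.

Consider orders that reveal the selector, then the pairs in turn, then any unused positions. Only the orientations within the pairs vary. Let $\rho$ be uniform on the two constant orientation sequences, and $\sigma$ uniform on the two alternating ones. An edge depends on at most one orientation, which is uniform under both laws. Thus they are $1$-matched.

Under $\sigma$, exactly one $f_j$ emits $1$. Under $\rho$, zero or two do. Hence $\mathrm{Gap}_1(q)=1$.

Now take any $1$-switch. Given $w$, the output depends only on which of the edges $(V_w,f_w)$ and $(V_{w+1},f_{w+1})$ are used. If their steps fall in the same block, the route in the other block is irrelevant. Then $Q_c$ vanishes on outputs with selector $w$.

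The steps fall in different blocks only if $|V_w|<|S_1|\le|V_{w+1}|$, which holds for at most one $w$. That value contributes at most $4\cdot2^{-b}$ to $\|Q_c\|_1$. Therefore $R_1(q)\le2^{-b}$ and $\Lambda_{d,1}\ge2^b\ge d/6$. ∎

### C.2 Polynomial shares on a tree

Fix $k$ and an integer $h$ with $p:=2^h>k$. Let $\mathbb F$ be the field with $p$ elements. Consider the tree whose nodes are words over $\mathbb F$ of length at most $h$. It has $m=p^h=2^{h^2}$ leaves, which we order lexicographically using any order on $\mathbb F$. Two nodes are *incomparable* if neither is a prefix of the other.

Put $\gamma(s)=(1,s,\dots,s^k)$ and $U=(\mathbb F^{k+1})^{\otimes h}$. For a node $\nu=(s_1,\dots,s_j)$, define

$$U_\nu=\gamma(s_1)\otimes\dots\otimes\gamma(s_j)\otimes(\mathbb F^{k+1})^{\otimes(h-j)}.$$

For a leaf $t$, this is the line spanned by $g_t=\gamma(t_1)\otimes\dots\otimes\gamma(t_h)$.

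Identify $U$ with the linear forms in $(k+1)^h$ variables. Take the first variable to correspond to the tensor power of $(1,0,\dots,0)$. Its coefficient in every $g_t$ is $1$.

Let $Z$ be the space of formal homogeneous polynomials of degree $k$ in these variables. Let $I_\nu\subseteq Z$ be the degree-$k$ part of the ideal generated by $U_\nu$. We call $z+I_\nu$ the *share* of $z$ at $\nu$. If $\nu$ is a prefix of $t$, then $I_t\subseteq I_\nu$. The share at a leaf thus determines the shares at all its ancestors.

Define the linear functional $\varphi(z)=z(1,0,\dots,0)$, and put $Z_0=\varphi^{-1}(0)$ and $Z_1=\varphi^{-1}(1)$.

**Lemma 11 (Properties of the shares).**

(a) For any leaves $t^1,\dots,t^k$, possibly repeated, the product $g_{t^1}\cdots g_{t^k}$ lies in $Z_1\cap I_{t^1}\cap\dots\cap I_{t^k}$.

(b) If $\nu_0,\dots,\nu_k$ are pairwise incomparable, then $I_{\nu_0}\cap\dots\cap I_{\nu_k}=\{0\}$.

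(c) Exactly $\binom mk$ elements of $Z_1$ belong to $I_t$ for exactly $k$ leaves $t$. No element of $Z_0$ has this property.

*Proof.* Part (a) holds because each $g_t$ takes the value $1$ at $(1,0,\dots,0)$.

For (b), we first show that the spaces $U_\nu$ of at most $k+1$ pairwise incomparable nodes form a direct sum. Use induction on the depth of the tree, with the field fixed. The claim is trivial for one node. With more nodes, none is the root, and we group them by first letter.

At most $k+1$ first letters occur. Their vectors $\gamma(s)$ are independent by the Vandermonde determinant, so the spaces $\gamma(s)\otimes(\mathbb F^{k+1})^{\otimes(h-1)}$ form a direct sum. Within each group, delete the first letter and apply the induction hypothesis. This proves the claim.

We can now change variables so that $U_{\nu_0},\dots,U_{\nu_k}$ are spanned by disjoint groups of variables. The space $I_{\nu_j}$ is spanned by the degree-$k$ monomials containing a variable from group $j$. No monomial of degree $k$ contains variables from all $k+1$ groups. This proves (b).

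The direct-sum claim also shows that the forms $g_t$ are pairwise nonproportional. Membership in $I_t$ means divisibility by $g_t$, and zero lies in all $m>k$ of these spaces. By unique factorization, an element of $Z$ lies in exactly $k$ of them if and only if it equals $\lambda\prod_{t\in A}g_t$ for a $k$-set $A$ and some $\lambda\ne0$. This representation is unique, and its value under $\varphi$ is $\lambda$. Part (c) follows. ∎

### C.3 Encoding shares in reveal orders

Let $\ell=\log_2|Z|$, an integer with $\ell\le h(k+1)^{hk}$. We use three kinds of positions:

- a *selector* of $\ell-h$ positions, whose bit strings are identified with $Z_0$;
- one *flag* $f_t$ for each leaf $t$;
- one *register* of $\ell$ pairs of positions for each non-root node $\nu$.

There are at most $2m$ non-root nodes, so at most $\ell+m+4\ell m\le6\ell m$ positions are used. Assume $d\ge6\ell m$, and call the remaining positions padding.

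For each register $\nu$, fix an injection $Z/I_\nu\to\{0,1\}^\ell$. It encodes a share as a choice of one position from each pair.

For $z\in Z$, define an order $\pi_z$. It begins with the selector and ends with the padding, both in a fixed order. In between, it traverses the tree depth first, in lexicographic order. At each non-root node $\nu$ it does the following.

1. Reveal, pair by pair, the $\ell$ positions that encode $z+I_\nu$.
2. If $\nu$ is a leaf, reveal $f_\nu$. Otherwise visit its children.
3. Reveal, pair by pair, the other $\ell$ positions of the register.

Let $V_t(z)$ be the set revealed just before $f_t$. The construction has three properties.

**(P1)** The size $s_t=|V_t(z)|$ is independent of $z$ and strictly increasing in $t$.

**(P2)** For each nonempty prefix $\nu$ of $t$, the set $V_t(z)$ contains exactly one position from each pair of register $\nu$, and these positions encode $z+I_\nu$. The rest of $V_t(z)$ is independent of $z$. Hence $V_t(z)=V_t(w)$ if and only if $z-w\in I_t$.

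**(P3)** For each step there is a leaf $t$, independent of $z$, such that the edge of $\pi_z$ at that step depends only on $z+I_t$.

For (P3), observe that the registers partly revealed just before or just after a given step lie on one branch of the tree. Take $t$ to be a leaf on that branch.

Let $\rho$ and $\sigma$ be the laws of $\pi_z$ for $z$ uniform on $Z_0$ and $Z_1$, respectively. Given any $k$ steps, choose leaves $t^1,\dots,t^k$ by (P3). By Lemma 11(a), translation by $g_{t^1}\cdots g_{t^k}$ is a bijection $Z_0\to Z_1$ that preserves the edges at those steps. An edge $(S,i)$ can occur only at step $|S|+1$. Thus $\rho$ and $\sigma$ are $k$-matched.

### C.4 The predictor and its gap

Selector positions emit fair bits in every context. Flag $f_t$ emits $1$ exactly when the whole selector is visible, with some value $w\in Z_0$, and the revealed set equals $V_t(w)$. Every other prediction is $0$.

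Under any order $\pi$, the selector value $w$ is uniform on $Z_0$. Given $w$, the output is deterministic. The flags equal to $1$ are indexed by

$$Y(\pi,w)=\{t:(V_t(w),f_t)\in E(\pi)\}.$$

By (P2), $Y(\pi_z,w)=\{t:z-w\in I_t\}$. The difference $z-w$ is uniform on $Z_0$ under $\rho$, and uniform on $Z_1$ under $\sigma$. Applying Lemma 11(c) to the event that exactly $k$ flags equal $1$ gives

$$\mathrm{Gap}_k(q)\ge\frac{\binom mk}{|Z_0|}. \tag{13}$$

### C.5 Bounding every switch

Let $c$ be an arbitrary $k$-switch, and put $S_{k+1}=[d]$. By (P1), the sets

$$L_j=\{t:|S_j|\le s_t<|S_{j+1}|\},\qquad 0\le j\le k,$$

are disjoint intervals of leaves. An edge $(V_t(w),f_t)$ can occur in block $j$ only if $t\in L_j$.

Call $w\in Z_0$ *active* if, for every $j$, at least one of the routes $a_j,a_j'$, started from $S_j$, uses an edge of the form $(V_t(w),f_t)$.

If $w$ is not active, there is a block whose route does not affect $Y(\pi,w)$. The signed sum $Q_c$ then vanishes on outputs with selector $w$. Each active $w$ contributes at most $2^{k+1}/|Z_0|$ to $\|Q_c\|_1$. Therefore

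$$r_q(c)\le\frac{\#\{w\text{ active}\}}{|Z_0|}. \tag{14}$$

To count active values, partition each $L_j$ into the leaf sets of the maximal non-root nodes whose leaves all lie in $L_j$. The parent of such a node is an ancestor of the first or the last leaf of $L_j$. There are thus at most $2p$ such nodes at each depth, and at most $2ph$ in total.

For each active $w$ and each $j$, choose a route and a leaf $t\in L_j$ witnessing activity. Record the route and the node $\nu_j$ of the partition that lies above $t$. There are at most $(4ph)^{k+1}$ possible records.

Suppose $w$ and $w'$ have the same record. Fix $j$, and let $t,t'$ be their witnessing leaves in block $j$. The sets $V_t(w)$ and $V_{t'}(w')$ lie on the same route, so one contains the other. By (P2), each contains exactly one position from every pair of register $\nu_j$. They must therefore agree on that register, which means $w-w'\in I_{\nu_j}$.

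This holds for every $j$. The nodes $\nu_0,\dots,\nu_k$ have disjoint leaf sets, so they are pairwise incomparable. Lemma 11(b) gives $w=w'$.

There are consequently at most $(4ph)^{k+1}$ active values. Equations (13) and (14) yield

$$\Lambda_{d,k}\ge\frac{\binom mk}{(4ph)^{k+1}}. \tag{15}$$

### C.6 Choosing the depth

Given a large $d$, take the largest $h$ with $6h(k+1)^{hk}2^{h^2}\le d$. Then $d\ge 6\ell m$, $2^h>k$ and $h\le\sqrt{\log_2d}$.

Maximality of $h$ gives $d\le m\exp(O_k(h))$. We also have $\binom mk\ge(m/k)^k$ and $(4ph)^{k+1}=\exp(O_k(h))$. Substituting in Equation (15) gives $\Lambda_{d,k}\ge d^k\exp(-O_k(\sqrt{\log d}))$. This completes the proof of Theorem 7. ∎

## D Envelopes and the likelihood certificate

### D.1 Proof of the anchor-free envelope

**Upper bound.** Take an elementary switch and fix $x_{S_j}$. Sum $|K_j-K_j'|$ over $x_{B_j}$ in reverse reveal order. The conditionals after the swapped pair sum to one. The pair contributes at most $2\eta(q)$, and the conditionals before it sum to one. The total is at most $2\eta(q)$.

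Summing the product in Lemma 4 over $B_k,B_{k-1},\dots,B_0$ in turn gives $R_k^{\rm el}(q)\le\eta(q)^{k+1}$. Theorem 5 now gives Equation (7).

Put $\xi=d/(k+1)\ge2$. Then $\binom d{2k+2}\le(e\xi/2)^{2k+2}\le(2\xi^2)^{k+1}$, which gives the upper bound in Equation (8).

**Lower bound.** Take $k+1$ groups of $n=\lfloor\xi\rfloor$ positions. A position $i$ in a group emits $0$ with probability $(1-\eta)^N$ and $1$ otherwise. Here $N$ is the number of revealed positions in its group with index larger than $i$. Unused positions emit $0$.

All predictions are independent of the revealed values. A swap has an effect only when it involves $i<i'$ in the same group. It then leaves the law of $x_{i'}$ unchanged and changes the law of $x_i$ by $(1-\eta)^N\eta\le\eta$. Thus $\eta(q)\le\eta$.

Use the groups as blocks, with the increasing and decreasing orders as routes. Append the unused positions to both routes of the last block in a fixed order. The increasing route always gives all zeros. The decreasing route does so with probability $(1-\eta)^{\binom n2}$. Lemma 4 gives

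$$r_q(c)=\Big(1-(1-\eta)^{\binom n2}\Big)^{k+1}.$$

For $n\ge2$ we have $\binom n2\ge(n+1)^2/9\ge\xi^2/9$. By concavity, each factor is at least

$$1-e^{-y/9}\ge(1-e^{-1/9})\min\{y,1\}\ge\min\{y,1\}/10.$$

This proves Equation (8). Since $q_i(1\mid\varnothing)=0$, this predictor has relative error at least one with respect to every full-support anchor. ∎

### D.2 Proof of the square-root envelope

**Upper bound.** Fix an order $\pi$, and let $u_1,\dots,u_d$ be the errors on its successive edges. The chain rule gives $Q_\pi=P\prod_t(1+u_t)$. For every integer $j$, define

$$N_{j,t}=\sum_{\substack{A\subseteq[t]\\|A|\ge j}}\ \prod_{s\in A}u_s,\qquad\text{so that}\qquad N_{j,t}=N_{j,t-1}+u_tN_{j-1,t-1}.$$

Both $N_{j,t-1}$ and $N_{j-1,t-1}$ depend only on the first $t-1$ revealed values. Given those values, $u_t$ has mean zero and second moment at most $\alpha^2$ under $P$. Hence

$$\mathbb E_PN_{j,t}^2\le\mathbb E_PN_{j,t-1}^2+\alpha^2\,\mathbb E_PN_{j-1,t-1}^2 .$$

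Starting from $N_{j,0}=\mathbf 1\{j\le0\}$, induction and Pascal's rule give

$$\mathbb E_PN_{j,t}^2\le\sum_{i\ge\max\{j,0\}}\binom ti\alpha^{2i}.$$

Put $\mu=\rho-\sigma$. The products over at most $k$ edges cancel from $Q_\mu$, since their coefficients are the moments $H_A(\mu)$. Writing $N^\pi$ to show the dependence on the order, we obtain

$$\|Q_\mu\|_1\le\sum_\pi|\mu_\pi|\,\mathbb E_P|N^\pi_{k+1,d}|.$$

Cauchy–Schwarz proves Equation (9).

If $y\le1$, then

$$\sum_{j>k}\binom dj\alpha^{2j}\le\sum_{j>k}\frac{((k+1)y)^j}{j!}\le(ey)^{k+1}.$$

If $y>1$, the claimed bound on the gap exceeds one and holds trivially.

**Lower bound.** Use the alphabet $\{-1,1\}$ and the uniform anchor. Take $k+1$ blocks, each containing $n=\lfloor d/(2k+2)\rfloor\ge d/(4k+4)$ pairs. Put $\beta=\min\{\alpha,(2n)^{-1/2}\}$.

Distinguish one position $i$ in each pair. Give it error $u_{S,i}=\beta x_i$ if its partner is hidden, and $u_{S,i}=-\beta x_i$ otherwise. All other errors are zero.

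In each block, one route reveals every distinguished position before its partner, and the other reveals it afterwards. Unused positions are appended to both routes of the last block.

Let $G$ be the sum of the $n$ distinguished values in a block. Relative to the uniform law, the two routes have densities

$$\prod_i(1\pm\beta x_i)=(1-\beta^2)^{n/2}\exp(\pm G\operatorname{artanh}\beta).$$

With expectations taken under the uniform law, their total variation distance is

$$\theta=(1-\beta^2)^{n/2}\,\mathbb E|\sinh(G\operatorname{artanh}\beta)|\ge2^{-1/2}\beta\,\mathbb E|G|.$$

Here we used $(1-\beta^2)^n\ge1-n\beta^2\ge1/2$.

Since $\mathbb EG^2=n$ and $\mathbb EG^4\le3n^2$, Hölder's inequality gives

$$\mathbb E|G|\ge(\mathbb EG^2)^{3/2}(\mathbb EG^4)^{-1/2}\ge\sqrt{n/3}.$$

Therefore $\theta^2\ge n\beta^2/6\ge\min\{y,1\}/24$. The factors in Lemma 4 depend on disjoint sets of coordinates, so $\mathrm{Gap}_k(q)\ge r_q(c)=\theta^{k+1}$. ∎

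### D.3 Proof of the sampled certificate

Condition on $\pi$ and its split. Then $\mathbb E[a_j-a_j']=D(v_j)$ for $j<k$, and $\mathbb E[a_k-a_k']=v_k-\bar v_k$. The factors are independent.

In the first form of Equation (1), a summand vanishes if any of its words has length less than two. The remaining summands correspond to the $\binom{d-k-2}{k}$ splits that we sample. Thus

$$\mathrm{Rem}(\pi)=\binom{d-k-2}{k}\,\mathbb E[c\mid\pi].$$

Equation (2) and the inequality $|\rho(\pi)-\sigma(\pi)|\le\rho(\pi)+\sigma(\pi)$ give

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\sum_\pi\frac{\rho(\pi)+\sigma(\pi)}2\,\|Q_{\mathrm{Rem}(\pi)}\|_1\le2^{k+1}\binom{d-k-2}{k}\,\mathbb E\,r_q(c).$$

Also $\mathbb E\,r_q(c)\le R_k(q)\le\mathrm{Gap}_k(q)$.

By Lemma 4, each reward lies in $[0,1]$ and has mean $\mathbb E\,r_q(c)$. Hoeffding's inequality bounds the probability of $|\widehat W-\mathbb E\,r_q(c)|>\varepsilon$ by $2e^{-2N\varepsilon^2}=\delta$. Both claims of Proposition 10 follow. ∎
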